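# Locating Box-Shaped Differences between Two Joint Distributions: the Minimax False Discovery Threshold Jumps at Two and at Four Markers

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow cytometry records several markers on each cell, and responsive cells are described by gates, that is, axis-parallel boxes. For a fixed number $d$ of markers with an arbitrary joint density, we determine up to constants the signal needed to identify these cells with small false discovery and false negative rates. Suppose that the treated density exceeds the control density on a union of gates with bounded average overlap. In expectation, each gate holds at least $n$ of the $N$ cells, and together they hold at least a small fraction $v$. The treated proportion in the gates is raised by a known $\varepsilon$, up to a constant factor. For $(\log N)^2\le n\le N^{1-\gamma}$ and $m=N/n$, the minimax value of $n\varepsilon^2$ has order $\log(1/v)$ for one marker, $\log(1/v)+\log\log m$ for two or three, and $\log m$ for four or more. From four markers on, many gates are therefore as hard to locate as one, in the worst case. If the gates share no cells and the effect is constant on each, a layered testing algorithm attains the threshold in nearly linear time. It runs on a network of overlapping nodes, for which we also determine the optimal trade-off between size and efficiency.

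**Keywords:** Multiple testing, aggregation, false discovery rate (FDR), distribution difference, minimax threshold, flow cytometry

## 1. Introduction

When two samples come from different distributions, the next question is where the densities differ. In flow cytometry, the samples are treated and control cells, each measured on several protein markers. The cells of interest lie in small regions where treated cells are over-represented. These regions are commonly reported as gates, which impose one interval on each marker (Roederer and Hardy, 2001). The markers can be strongly dependent, and their joint density is unknown.

Pura, Chan and Xie (2019) proposed TEAM for a single marker. It cuts the pooled sample into bins of equal count, rejects the strong bins, and aggregates the remaining ones to find weaker signals. This reverses the top-down order of Soriano and Ma (2017). They close by noting that comparing two or three markers jointly is more powerful, and suggest binning the markers sequentially; see also Pura et al. (2023). This raises two questions. How much signal does the joint problem need? And can aggregation attain that limit?

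For unstructured hypotheses the first question is settled. If a fraction $v$ of $m$ hypotheses are alternatives, the squared signal must have order $\log(1/v)$ (Arias-Castro and Chen, 2017; Abraham, Castillo and Roquain, 2024). The drop from the Bonferroni order $\log m$ is the gain from controlling the FDR. For gates, the optimality theory known to us concerns detection under regular designs. Walther (2010) found the sharp boundary for one rectangle with independent or weakly dependent markers, and deferred general designs. Datta and Sen (2021) treat white noise, and Kou and Walther (2022) treat many blocks on a grid. Rohde (2011) allows general designs, but uses nearest-neighbor balls and the familywise error.

We answer the first question for every fixed $d$ and arbitrary dependence, under Conditions C1–C3 below and for $v$ below a small constant. Up to constants, the required squared signal per gate is

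$$
\psi_d=\begin{cases}\log(1/v), & d=1,\\ \log(1/v)+\log\log m, & d=2,3,\\ \log m, & d\ge 4.\end{cases}\tag{1}
$$

The first line is the expected one. The second says that the FDR gain almost survives with two or three markers, however dependent they are. The third says that with four markers every procedure loses it in the worst case, even one that knows the pooled distribution.

For the second question we replace the tree by a network of overlapping nodes. Under a further condition, C4, testing this network layer by layer attains (1) in nearly linear time. We also show that, for $d\ge2$ and $T$ between a power of $\log N$ and $N$, the best network with $Tm$ nodes nearly covers every gate by order $(\log N/\log T)^{\lfloor d/2\rfloor-1}$ nodes. Range trees (Bentley, 1980) give an exponent that grows like $d$.

Several ideas come from discrete geometry. The three regimes in (1) parallel the sizes of $\epsilon$-nets for boxes (Aronov, Ezra and Sharir, 2010; Pach and Tardos, 2013). Our hard designs adapt the constructions of Pach and Tardos and of Chen et al. (2009); Csikós, Mustafa and Kupavskii (2019) used related ones to bound VC dimensions. Networks are a covering version of the Mnets of Mustafa and Ray (2017), who treat planar rectangles and their duals; see also Dutta et al. (2019). The configuration in Theorem 3 and the exponent $\lfloor d/2\rfloor-1$ occur in lower bounds for range reporting (Chazelle, 1990; Afshani, Arge and Larsen, 2010). Our matching construction uses the fact that any two points are comparable in at least half of their coordinates, as in the majority tournaments of Alon et al. (2006).

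Section 2 gives the model and Section 3 the procedures. Section 4 states the results, and Section 5 discusses their limits. All proofs are in Appendix A.

## 2. Model

We observe independent pairs $(Y_j,Z_j)$, $j=1,\dots,N$. Cell $j$ is treated ($Z_j=1$) with known probability $\theta_0\in(0,1)$. Given $Z_j=z$, its marker vector $Y_j\in\mathbb R^d$ has density $f_z$. Let $F$ be the pooled distribution, with density $f=\theta_0f_1+(1-\theta_0)f_0$, and put

$$
\theta(y)=\theta_0f_1(y)/f(y),\qquad \Omega^+=\{f_1>f_0\}=\{\theta>\theta_0\}.
$$

Given the marker vectors, the labels $Z_j$ are independent Bernoulli$(\theta(Y_j))$.

The cells of interest form the set $H=\{j:Y_j\in\Omega^+\}$. A procedure, possibly randomized, returns a set $R$ of cells. Its errors are

$$
\mathrm{FDP}=\frac{|R\setminus H|}{\max(|R|,1)},\qquad \mathrm{FNP}=\frac{|H\setminus R|}{\max(|H|,1)},
$$

with expectations FDR and FNR. Errors are thus counted cell by cell, with no reference to bins.

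A *gate* is a product of $d$ intervals. For a gate $G$, we also write $G$ for the set of cells in it, and $|G|$ for their number. The integer $n$ is the smallest expected gate size of interest, and $m=N/n$.

## 3. Multiple Testing on an Aggregation Network

**Definition.** A collection of sets of cells, called *nodes*, is an *$(\eta,K)$-network* if every gate with $|G|\ge n/2$ has the following property. There are at most $K$ nodes contained in $G$ that cover all but $\eta|G|$ of its cells, and cover no cell more than $2^d$ times.

A fixed tree can be a poor network. Put equally many cells in each square of an $m\times m$ grid. Call a node *long* if it lies in one row or one column but not in one square. In a tree, long row nodes and long column nodes are disjoint, because they cannot be nested. One of the two kinds therefore covers at most half of the cells, which forces $K\ge(1/2-\eta)m$. In contrast, Theorem 2 achieves $K=O(1)$ for $d\le3$.

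Suppose that the effects $\theta-\theta_0$ on $\Omega^+$ lie in $[\varepsilon,\Lambda\varepsilon]$. For a target level $\alpha$, set

$$
\delta=\frac{\alpha}{100\Lambda^2},\qquad s=\frac{\delta n}{K},\qquad \ell^*=\Big\lceil\frac{\Lambda-1}{\delta}\Big\rceil+1,\qquad e_\ell=(\Lambda-\ell\delta)\varepsilon .
$$

As in TEAM, strong signals are tested first, and rejected cells are left out of later counts.

> **Algorithm 1.**
> **Input:** the labels; a $(\delta,K)$-network, built and ordered without the labels; $n,\varepsilon,\Lambda,v,\alpha$.
>
> 1. Set $R=\emptyset$.
> 2. For $\ell=1,\dots,\ell^*$, and for each node $S$ in order, put $D=S\setminus R$. If $|D|\ge s$ and $\sum_{j\in D}Z_j\ge(\theta_0+e_\ell)|D|$, add $D$ to $R$.
> 3. If $|R|<vN/4$, set $R=\emptyset$.
>
> **Output:** $R$.

We also use a slower rule that needs fewer assumptions. Call a set $U$ *admissible* if $|U|\ge vN/4$ and $U$ is a union of at most $|U|/s$ nodes. The *exhaustive rule* returns an admissible set maximizing $\sum_{j\in U}(Z_j-\theta_0-\varepsilon/2)$, or $\emptyset$ if there is none.

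## 4. Theoretical Properties

### 4.1. Conditions

Throughout, $d$, $\theta_0$, $\gamma\in(0,1)$, $\Lambda\ge1$ and $\alpha\in(0,1/3)$ are fixed, and constants may depend on them. The quantities $n,v,\varepsilon$ may vary with $N$. All results are for sufficiently large $N$.

**C1** $(\log N)^2\le n\le N^{1-\gamma}$ and $1/m\le v\le1/2$.

**C2** Up to an $F$-null set, $\Omega^+$ is a union of $k\ge0$ gates $G_g$ with $F(G_g)\ge1/m$ and $\sum_gF(G_g)\le\Lambda F(\Omega^+)$. On $\Omega^+$ we have $\varepsilon\le\theta-\theta_0\le\Lambda\varepsilon$.

**C3** $F(\Omega^+)\ge v$.

**C4** The gates in C2 satisfy $F(G_g\cap G_{g'})=0$ for $g\ne g'$, and $\theta-\theta_0$ equals a constant $\varepsilon_g$ on $G_g$, $F$-almost everywhere.

No smoothness, positivity or independence is assumed of $f$. Outside $\Omega^+$, treated cells may be depleted in any way. Condition C4 is needed only for the fast algorithm.

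### 4.2. The Minimax Signal Strength

**Theorem 1.** *Assume C1, let $\psi_d$ be as in (1), and fix $\rho\in(0,1)$. There are constants $c,C,v_0>0$ with the following properties.*

*(a) If $n\varepsilon^2\ge C\psi_d$, the exhaustive rule on a suitable network has $\mathrm{FDR}\le\alpha$ and $\mathrm{FNR}\le\alpha$ for every $(f_0,f_1)$ satisfying C2 and C3.*

*(b) If $n\varepsilon^2\ge C\psi_d$, Algorithm 1 on the same network has $\mathrm{FDR}\le\alpha$ under C2 and C4, and $\mathrm{FNR}\le\alpha$ if C3 also holds. Including the construction of the network, it takes time $N(\log N)^{O(1)}$ for $d\le3$ and $O(N^{1+\rho})$ for $d\ge4$.*

*(c) If $n\varepsilon^2\le c\psi_d$ and $v\le v_0$, every procedure has $\mathrm{FDR}+\mathrm{FNR}\ge1-\alpha$ for some $(f_0,f_1)$ satisfying C2–C4. This holds even if $F$ is known.*

For example, let a small fixed percentage of the cells lie in $\Omega^+$. The required squared signal per gate is then bounded for one marker, of order $\log\log m$ for two or three, and of order $\log m$ for four or more. The last is also the order at $v=1/m$, where there may be only one gate.

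The upper bounds rest on the following statement, which applies to any network.

**Proposition 1.** *Assume C1. Suppose that at most $Tm$ nodes, $T\ge1$, are built without the labels and form a $(\delta,K)$-network with probability at least $1-2/N$. There is a constant $C$ such that the error bounds in Theorem 1(a) and (b) hold, under the conditions stated there on $(f_0,f_1)$, whenever*

$$
n\varepsilon^2\ge CK\log(T/v).\tag{2}
$$

### 4.3. Optimality of the Network

By (2), we want both $K$ and $T$ to be small. The next two theorems determine the trade-off between them.

**Theorem 2.** *Fix $\eta\in(0,1)$ and assume C1. Take any $N$ points in $\mathbb R^d$ with no ties in any coordinate, and an integer $2\le b\le N$. A randomized construction returns at most $Tm$ nodes, each the set of cells in a box, which form an $(\eta,K)$-network with probability at least $1-2/N$. For $d=1$, we have $K=1$ and $T=C$. For $d\ge2$,*

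$$
K\le C\Big(\frac{\log N}{\log b}\Big)^{\lfloor d/2\rfloor-1},\qquad T=b^d(\log N)^C .
$$

*The construction takes time $(N+Tm)(\log N)^{O(1)}$. Here $C$ depends only on $d$ and $\eta$.*

For a set $S$ and a gate $G$, define the efficiency

$$
\mathrm{eff}(S,G)=\frac{|S\cap G|^2}{|S|\,|G|}.
$$

Under a constant effect confined to $G$, this is the squared standardized shift of the count in $S$, relative to that of the count in $G$.

**Theorem 3.** *Let $d\ge4$ and $T\ge\log N$, and assume C1. There are $N$ points in $\mathbb R^d$ such that, for every collection of at most $Tm$ nonempty sets of cells, some gate with $|G|\ge n$ satisfies*

$$
\max_S\mathrm{eff}(S,G)\le C\Big(\frac{\log T}{\log N}\Big)^{\lfloor d/2\rfloor-1}.
$$

For such a gate, an $(\eta,K)$-network has a node of efficiency at least $(1-\eta)/K$. Combining the two theorems gives the following.

**Corollary 1.** *Let $d\ge2$, fix $\eta$, and assume C1. For $(\log N)^{C'}\le T\le N$ with $C'$ large enough, the smallest $K$ achievable with $Tm$ nodes on every set of $N$ points without ties has order $(\log N/\log T)^{\lfloor d/2\rfloor-1}$.*

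In particular, $m(\log N)^{O(1)}$ tests chosen without the labels can guarantee constant efficiency against every gate if and only if $d\le3$.

## 5. Discussion

The two or three markers mentioned by Pura, Chan and Xie turn out to be a natural boundary. Up to three markers, arbitrary dependence adds only $\log\log m$ to the threshold. From four markers on, keeping the FDR gain requires further assumptions on the marker distribution or on the gates.

The results are worst-case statements up to constants. The hard designs for $d\ge2$ have dependent markers, and their gates cross one another in regions that contain no cells. We do not claim the lower bounds for independent markers, or for gates that are disjoint as subsets of $\mathbb R^d$.

The procedures take $n$, $v$ and the range of effects as inputs. The power of $\log N$ in Theorem 2 is large, and we have not evaluated the method numerically. Sharp constants, adaptation to $\varepsilon$, and a fast algorithm without C4 are not settled here.

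## Appendix A. Proofs of the Main Results

We need two lemmas and one point configuration.

For $d\ge2$, put $r=\lfloor d/2\rfloor$ and $B=\binom dr\le2^d$. The letter $I$ always denotes an $r$-element subset of $\{1,\dots,d\}$. Write $x\le_Ix'$ if $x_i\le x_i'$ for all $i\notin I$.

**Lemma 1.** *For each $I$, let $U_I\subseteq\{1,\dots,2N\}^d$ be closed upward under $\le_I$. A randomized search with at most $J$ rounds, each making $B$ membership queries, returns a set $X$ of at most $J$ points. With probability at least $1-(2N)^d\exp(-J/2^{B+1})$, for every $q\in\bigcap_IU_I$ there are $I$ and $x\in X\cap U_I$ with $x\le_Iq$. Apart from the queries, the time is polynomial in $J$ and $\log N$.*

*Proof.* Initially all grid points are alive. In each round, draw an alive point $x$ uniformly and add it to $X$. For every $I$, delete $\{q:x\le_Iq\}$ if $x\in U_I$, and delete $\{q:q\le_Ix\}$ otherwise. A point of $\bigcap_IU_I$ can be deleted only by the first rule. It therefore suffices to show that all points are deleted.

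Let $x,x'$ be independent uniform alive points. With probability at least $2^{-B}$, they belong to exactly the same sets $U_I$. One of the two points is at most the other in at least $\lceil d/2\rceil=d-r$ coordinates, say $x\le_Ix'$. If both are in $U_I$, drawing $x$ deletes $x'$. If neither is, drawing $x'$ deletes $x$. By symmetry, a round deletes in expectation at least a fraction $2^{-B-1}$ of the alive points. Markov's inequality gives the probability bound.

The coordinates of the points drawn cut the grid into at most $(2J+1)^d$ boxes, each entirely alive or entirely deleted. This permits uniform sampling in the stated time. ∎

For the second lemma, let $F$ be uniform on $M$ disjoint congruent cubes, called *atoms*, and put $a=N/M$. Fix $u\le e^{-2}$ and $\varepsilon\le\min(\theta_0,1-\theta_0)$. Let $\xi\in\{0,1\}^M$ be random with $\mathrm E\xi_i=u$, and let $\Gamma$ be the Kullback–Leibler divergence of its law from $\mathrm{Bernoulli}(u)^{\otimes M}$. Call atom $i$ *active* if $\xi_i=1$. Let $\Omega=\Omega(\xi)$ be a union of active atoms, and let $\mathcal G=\{u/4\le F(\Omega)\le2u\}$.

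On $\mathcal G$, set $\theta=\theta_0+\varepsilon$ on $\Omega$ and $\theta=\theta_0-\varepsilon F(\Omega)/\{1-F(\Omega)\}$ elsewhere. Off $\mathcal G$, set $\theta\equiv\theta_0$. Since $\int\theta\,dF=\theta_0$, this defines a pair $(f_0,f_1)$ with pooled distribution $F$.

**Lemma 2.** *With $\sigma^2=\theta_0(1-\theta_0)$, every procedure satisfies*

$$
\mathrm E\{(\mathrm{FDP}+\mathrm{FNP})1_{\mathcal G}\}\ge \mathrm P(\mathcal G)-e^{-uN/32}-\sqrt u-\frac2a-\frac{16(\Gamma+1)}{uM}-\frac{128\,a\varepsilon^2}{\sigma^2\log(1/u)}.
$$

*Proof.* Let $\mathrm P$ be the joint law of $\xi$, the data and the procedure's randomization. Under $\mathrm P'$, let $\xi$ have independent Bernoulli$(u)$ entries, and let the data be drawn independently of $\xi$ with $\theta\equiv\theta_0$. The divergence of Bernoulli$(\theta)$ from Bernoulli$(\theta_0)$ is at most $(\theta-\theta_0)^2/\sigma^2$. On $\mathcal G$,
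$$\int(\theta-\theta_0)^2dF=\varepsilon^2F(\Omega)/\{1-F(\Omega)\}\le4u\varepsilon^2.$$
Hence $\mathrm{KL}(\mathrm P\|\mathrm P')\le\Gamma+4Nu\varepsilon^2/\sigma^2$.

Let $N_i$ be the number of cells in atom $i$, and $R_i$ the number of these in $R$. Put
$$w_i=\min\{R_i/(2a),1\},\qquad \lambda=\tfrac12\log(1/u)\ge1,\qquad V=\sum_i(\xi_i-\sqrt u)w_i.$$
Under $\mathrm P'$, $\xi$ is independent of $w$. By convexity,
$$\log\mathrm E'(e^{\lambda\xi_iw_i}\mid w)\le u(e^\lambda-1)w_i\le\lambda\sqrt u\,w_i.$$
Thus $\mathrm E'e^{\lambda V}\le1$ and $\mathrm E'e^{\lambda V_+}\le2$. The variational inequality $\mathrm Eg\le\mathrm{KL}(\mathrm P\|\mathrm P')+\log\mathrm E'e^g$ gives

$$
\mathrm EV_+\le(\Gamma+1+4Nu\varepsilon^2/\sigma^2)/\lambda.\tag{A.1}
$$

All cells of $H$ lie in active atoms, and $|R|\ge2a\sum_iw_i$. Therefore

$$
(|R\cap H|-\sqrt u|R|)_+\le2aV_++\sum_i\xi_i(N_i-2a)_+.\tag{A.2}
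$$

The $N_i$ are independent of $\xi$, and $(N_i-2a)_+\le(N_i-a)^2/(4a)$. The last sum thus has mean at most $uM/4$.

Given any $\xi$ in $\mathcal G$, Chernoff's bound gives $|H|\ge uN/8$ except with probability $e^{-uN/32}$. When this holds,

$$
\mathrm{FDP}+\mathrm{FNP}\ge1-\frac{|R\cap H|}{\max(|R|,|H|)}\ge1-\sqrt u-\frac{8(|R\cap H|-\sqrt u|R|)_+}{uN}.
$$

Take expectations and apply (A.1) and (A.2). ∎

**The brick design.** Take integers $b\ge2$, $L\ge0$, $W\ge1$ and $p$ with $2\le p\le d/2$. A *brick* is a product of $b$-adic intervals in $[0,W)\times[0,1)^{p-1}$ with side lengths $b^{-t_i}$, where $t_i\ge0$ and $\sum_i t_i=L$. There are $A=\binom{L+p-1}{p-1}$ shapes, and the $Wb^L$ bricks of each shape tile the region. Two distinct bricks intersect in volume at most $b^{-L-1}$.

To the brick $\prod_i[l_i,l_i')$, assign the atom of side $b^{-L}/4$ centered at
$$(l_1,-l_1',\dots,l_p,-l_p',0,\dots,0)\in\mathbb R^d.$$
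Let $x$ be the center of a $b$-adic cube of side $b^{-L}$ in the region. The gate
$$G_x=\{y:y_{2i-1}\le x_i,\ y_{2i}\le-x_i\text{ for }i\le p\}$$
contains the atoms of the $A$ bricks that contain $x$, and meets no other atom.

### Proof of Theorem 2

Replace each coordinate by its rank in $\{0,\dots,N-1\}$.

For $d=1$, use all unions of at most $4/\eta$ consecutive dyadic intervals of length $2^j$, for $\eta n/8<2^j\le N$. There are $O(m)$ of them. Given a gate, choose $j$ with $\eta|G|/4<2^j\le\eta|G|/2$. The dyadic intervals of that length inside $G$ form one node and miss at most $\eta|G|$ cells.

Now let $d\ge2$. Let $L$ be the least integer with $b^L>2N$, and put $K=2^dBL^{r-1}$ and $\eta'=\eta/2^{d+1}$.

*a) Frames.* A *frame* is a product of $d$ dyadic intervals of length less than $2N$, each with a chosen end from which local coordinates are measured. Every cell lies in $O(\log^dN)$ frames. A *corner box* of a frame is
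$$O(q)=\{y\text{ in the frame}:y_i<q_i\text{ for all }i\},\qquad q\in\{1,\dots,2N\}^d.$$
An integer interval with at least two elements splits, at the midpoint of the smallest dyadic interval containing it, into a suffix of one half and a prefix of the other. Hence every gate is a disjoint union of at most $2^d$ corner boxes.

*b) Profiles.* Write local coordinates with $L$ digits in base $b$. For $y_i<q_i$, let $t_i(y)$ be the first position, from the left, at which $y_i$ and $q_i$ differ. For fixed $q_i$, the level sets $t_i=1,\dots,L$ are consecutive intervals, possibly empty, in increasing order. Let $\pi_i$ be the one containing $y_i$. It is determined by $y_i$, the position $t_i(y)$, and the digit of $q_i$ at that position. As $q$ varies, a cell $y$ therefore has at most $(bL)^d$ possible *profiles* $\pi=(\pi_1,\dots,\pi_d)$ in each frame.

For a profile $\pi$ and a grid point $x$, let $S_I(\pi,x)$ be the set of cells $y'$ in the frame such that

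- $y_i'\le\max\pi_i$ for $i=\min I$;
- $y_i'\in\pi_i$ for the other $i\in I$;
- $y_i'<x_i$ for $i\notin I$.

This set increases with $x$ under $\le_I$. If $y\in O(q)$ has profile $\pi$ relative to $q$, then

$$
S_I(\pi,q)=\{y'\in O(q):t_i(y')\le t_i(y)\text{ for }i=\min I,\ \ t_i(y')=t_i(y)\text{ for the other }i\in I\}.\tag{A.3}
$$

*c) Construction.* Draw $\lceil(4m/\eta)\{2d(K+1)+1\}\log N\rceil$ cells uniformly with replacement, and call them *anchors*. At most $N^{2d(K+1)}$ sets of cells are a box minus a union of at most $K$ boxes. By a union bound, with probability at least $1-1/N$, every such set with at least $\eta n/4$ cells contains an anchor.

Consider every anchor, every frame containing it, every possible profile $\pi$, and every vector $(\tau_I)$ of powers of $1+\eta'$ in $[1,N]$. For each combination, apply Lemma 1 to
$$U_I=\{x:|S_I(\pi,x)|\ge\tau_I\}.$$
Take as nodes all nonempty sets $S_I(\pi,x)$ with $x\in X$.

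There are $mb^d(\log N)^{O(1)}$ searches. With $J$ a large multiple of $\log N$, all of them succeed with probability at least $1-1/N$. This gives the stated $T$. A range tree (Bentley, 1980) is built in time $N(\log N)^{O(1)}$ and counts the cells in a box in time $(\log N)^{O(1)}$. This gives the stated running time.

*d) Covering.* Let $|G|\ge n/2$. Let $O(q)$ be one of the corner boxes of $G$, and let $y\in O(q)$ be an anchor, with profile $\pi$ relative to $q$. Every set $S_I(\pi,q)$ contains $y$. Let $\tau_I$ be the largest power of $1+\eta'$ not exceeding $|S_I(\pi,q)|$. Then $q\in\bigcap_IU_I$. By Lemma 1, there is an index set $I(y)$ such that $S_{I(y)}(\pi,q)$ contains a node holding at least a fraction $1-\eta'$ of its cells.

Group the anchors in $O(q)$ by $I=I(y)$ and by the values $t_i(y)$ for $i\in I\setminus\{\min I\}$. There are at most $BL^{r-1}$ groups. In each, pick an anchor with the largest $t_{\min I}(y)$, and call its set $S_I(\pi,q)$ *selected*. By (A.3), a selected set contains all anchors of its group, and selected sets with the same $I$ are disjoint.

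Over all corner boxes, we obtain at most $K$ selected boxes inside $G$. They cover every anchor in $G$, and cover no cell more than $B$ times. By step c), they miss fewer than $\eta n/4\le\eta|G|/2$ cells. Replacing each by its node loses at most $\eta'B|G|\le\eta|G|/2$ further cells. ∎

### Proof of Theorem 3

Use the brick design with $p=r$ and

$$
b=\lceil T(\log N)^{3r}\rceil,\quad L=\Big\lfloor\frac{\gamma\log N}{2\log b}\Big\rfloor,\quad a=\Big\lceil\frac nA\Big\rceil,\quad W=\Big\lfloor\frac{N}{aAb^L}\Big\rfloor .
$$

Since $T\ge\log N$, we have $c(\log N/\log T)^{r-1}\le A\le(\log N)^{r-1}$. By C1, $W\ge1$, so $Wb^L\ge N/(2aA)\ge m/(2A)$. Put $a$ cells in each atom, and place the remaining cells outside all gates $G_x$. Then $|G_x|=aA\ge n$.

Fix a set $S$. Let $w_Q$ be the fraction of the cells in the atom of brick $Q$ that belong to $S$. Put $\|w\|=\sum_Qw_Q$ and $h(x)=\sum_{Q\ni x}w_Q\le A$. If $\mathrm{eff}(S,G_x)>2/A$, then $h(x)^2>2\|w\|>0$. In that case $\|w\|<A^2/2$, and

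$$
\sum_{Q\ne Q':\ x\in Q\cap Q'}w_Qw_{Q'}\ge h(x)^2-\|w\|>\|w\|.
$$

For a uniformly chosen center $x$, the left side has mean at most $\|w\|^2/(Wb^{L+1})$. By Markov's inequality,

$$
\mathrm P\{\mathrm{eff}(S,G_x)>2/A\}\le\frac{A^2}{2Wb^{L+1}}\le\frac{A^3}{bm}.
$$

The sum over $Tm$ sets is at most $TA^3/b<1$. Hence some $x$ has $\max_S\mathrm{eff}(S,G_x)\le2/A$. ∎

### Proof of Proposition 1

There are $k\le\Lambda m$ gates, each with expected size at least $n\ge(\log N)^2$. By Chernoff's bound, with probability $1-o(1)$ the sizes of all gates and of $H$ are within a factor two of their means. Then

$$
|G_g|\ge n/2,\qquad\sum_g|G_g|\le4\Lambda|H|,\qquad kn\le2\Lambda|H|,\tag{A.4}
$$

and under C3 also $|H|\ge vN/2$. Condition on marker vectors and nodes for which these bounds and the network property hold. Write
$$\phi_j=\theta(Y_j)-\theta_0,\qquad\zeta(U)=\sum_{j\in U}\{Z_j-\theta(Y_j)\}.$$

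*a) A uniform bound.* A *test* is a pair of a layer and a node. There are at most $\ell^*Tm\le\ell^*TN/s$ tests. For $x\ge vN/(4s)$, the number of sets of at most $x$ tests is therefore at most $(8e\ell^*T/v)^x$. Put $\kappa=\delta^3/(2^{d+3}\Lambda)$. Taking $C$ large in (2), we can make $\varepsilon^2s$ exceed any given constant and ensure that

$$
(8e\ell^*T/v)^x\le\exp(\kappa\varepsilon^2sx).\tag{A.5}
$$

Let $\mathcal E_1$ be the event that $|\zeta(U)|\le\delta\varepsilon|U|$ for all admissible $U$. By (A.5), at most $\exp(\kappa\varepsilon^2sJ)$ admissible sets have $\lceil|U|/s\rceil=J$, and each has $|U|\ge sJ/2$. Hoeffding's inequality gives

$$
\mathrm P(\mathcal E_1^c)\le\sum_{J\ge1}2\exp\{-(\delta^2-\kappa)\varepsilon^2sJ\}\le\alpha/8.
$$

*b) The exhaustive rule.* Assume C2 and C3. Let $U^*\subseteq H$ be the union of the covering nodes of all gates. By (A.4), $|H\setminus U^*|\le4\Lambda\delta|H|\le|H|/2$. Also, $U^*$ uses at most $kK\le2\Lambda\delta|H|/s$ nodes. So $U^*$ is admissible.

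Put $\Delta(U)=\sum_{j\in U\triangle H}|\phi_j-\varepsilon/2|$. The criterion being maximized equals a constant plus $\zeta(U)-\Delta(U)$. On $\mathcal E_1$, therefore,

$$
\frac\varepsilon2|R\triangle H|\le\Delta(R)\le\Delta(U^*)+\zeta(R)-\zeta(U^*)\le4\Lambda^2\delta\varepsilon|H|+\delta\varepsilon(2|H|+|R\triangle H|).
$$

This gives $|R\triangle H|\le24\Lambda^2\delta|H|\le\alpha|H|/4$. Both FDP and FNP are at most $\alpha/3$.

*c) Algorithm 1: the number of rejections.* Assume C2 and C4. Let $\tilde R$ be the rejection set after step 2. It is built by at most $|\tilde R|/s$ tests. Let $e(j)\ge\varepsilon/2$ be the threshold $e_\ell$ of the layer on which cell $j$ enters it. Summing the rejection inequalities gives

$$
\sum_{j\in\tilde R}e(j)\le\sum_{j\in\tilde R}\phi_j+\zeta(\tilde R).\tag{A.6}
$$

If $|\tilde R|\ge vN/4$, then $\tilde R$ is admissible. On $\mathcal E_1$, (A.6) then gives $|\tilde R|\le4\Lambda|H|$.

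Consequently, if $|H|<vN/(16\Lambda)$, the output is empty on $\mathcal E_1$ and $\mathrm{FDP}=0$. This case cannot occur under C3. From now on assume $|H|\ge vN/(16\Lambda)$. Then on $\mathcal E_1$ we have $|\tilde R|\le4\Lambda|H|$, whether or not $\tilde R$ is admissible.

*d) Algorithm 1: late cells.* For gate $g$, let $\ell_g$ be the first layer with $e_{\ell_g}\le\varepsilon_g-\delta\varepsilon$. Then $\varepsilon_g-e_{\ell_g}\le2\delta\varepsilon$. Call the tests of its covering nodes on layer $\ell_g$ *good*. The gates share no cells, so there are at most $kK\le2\delta|H|/s$ good tests, and each cell lies in at most $2^d$ of their nodes.

For a set $\mathcal A$ of tests, let $D_i(\mathcal A)$ be the node of test $i$ minus the nodes of the earlier tests in $\mathcal A$. Fix $\mathcal A$ with $|\mathcal A|\le4\Lambda|H|/s$, and a set $\mathcal F$ of good tests with
$$w:=\sum_{i\in\mathcal F}|D_i(\mathcal A)|\ge\delta|H|.$$
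The sum $\sum_{i\in\mathcal F}\zeta(D_i(\mathcal A))$ gives the cells weights in $[0,2^d]$ with total $w$. By Hoeffding's inequality, it is at most $-\delta\varepsilon w$ with probability at most $\exp(-2^{1-d}\delta^3\varepsilon^2|H|)$.

Let $\mathcal E_2$ be the event that this happens for no such pair $(\mathcal A,\mathcal F)$. By (A.5), there are at most $\exp(8\kappa\Lambda\varepsilon^2|H|)$ pairs. Since $|H|\ge n/2$,

$$
\mathrm P(\mathcal E_2^c)\le\exp(-2^{-d}\delta^3\varepsilon^2|H|)\le\alpha/8.
$$

On $\mathcal E_1\cap\mathcal E_2$, take $\mathcal A$ to be the tests that actually reject. Take $\mathcal F$ to be the good tests that have $|D|\ge s$ but do not reject. Each of the latter has $\zeta(D)<-\delta\varepsilon|D|$, so their sets $D$ have total size less than $\delta|H|$.

Call a cell of gate $g$ *late* if it is not rejected by the end of layer $\ell_g$. A late cell lies in no covering node, or in the set $D$ of a good test with $|D|<s$, or in the set $D$ of a test in $\mathcal F$. These three cases account for at most $\delta|H|$, $2\delta|H|$ and $\delta|H|$ cells. So at most $4\delta|H|$ cells are late.

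*e) Algorithm 1: errors.* It follows that $|\tilde R|\ge(1-4\delta)|H|\ge|H|/2$. Under C3 this is at least $vN/4$, so $R=\tilde R$ and $\mathrm{FNP}\le4\delta$.

With or without C3, a nonempty output equals $\tilde R$ and is admissible. Cells of $H$ that are not late have $\phi_j-e(j)\le2\delta\varepsilon$, and cells outside $H$ have $\phi_j\le0$. By (A.6),

$$
\frac\varepsilon2|R\setminus H|\le\sum_{j\in R\cap H}\{\phi_j-e(j)\}+\zeta(R)\le3\delta\varepsilon|R|+4\Lambda\delta\varepsilon|H|\le11\Lambda\delta\varepsilon|R|.
$$

Hence $\mathrm{FDP}\le22\Lambda\delta\le\alpha/3$.

For both procedures, the exceptional events have total probability at most $\alpha/4+o(1)$. The bounds on FDR and FNR follow. ∎

### Proof of Theorem 1

*Parts (a) and (b).* Apply Theorem 2 with $\eta=\delta$. Take $b=2$ for $d\le3$, and $b=\lceil N^{\rho/(2d)}\rceil$ for $d\ge4$. In every case $K=O(1)$, and C1 gives $\log(T/v)=O(\psi_d)$. Proposition 1 gives the error bounds.

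To run Algorithm 1, keep the counts of unrejected cells and of unrejected treated cells in a range tree. Each test takes time $(\log N)^{O(1)}$. Each cell is reported and deleted at most once, at the same cost. The total time is $(N+Tm)(\log N)^{O(1)}$, which is within the stated bounds.

*Part (c).* Put $u_0=(\alpha/4)^2$ and $v_0=u_0^2$. Since $\psi_d\le2\log N$ and $n\ge(\log N)^2$, we have $\varepsilon\to0$, so Lemma 2 applies.

We give three designs. Each has $u\le u_0$, $u/4\ge v$ and $uM\to\infty$. In each, $\Omega$ is a disjoint union of groups of $A\le\log N$ atoms, every group is cut out by a gate, and $Am/2\le M\le Am$. Thus C2–C4 hold on $\mathcal G$, and $n/A\le a\le2n/A$, so $a\to\infty$. We also check that $\mathrm P(\mathcal G)\to1$ and $16\Gamma/(uM)\le\alpha/4$. Lemma 2 then gives

$$
\sup_{f_0,f_1}(\mathrm{FDR}+\mathrm{FNR})\ge1-\frac\alpha2-o(1)-\frac{256\,n\varepsilon^2}{\sigma^2A\log(1/u)}.
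$$

This is at least $1-\alpha$ when $n\varepsilon^2\le c'A\log(1/u)$ for a small constant $c'$. It remains to make $A\log(1/u)$ of order $\log(1/v)$ for every $d$, of order $\log\log m$ for $d\ge2$, and of order $\log m$ for $d\ge4$. For $d=2,3$, we use whichever of the first two is larger.

*c1) Any $d$.* Take $u=\sqrt v$, $A=1$ and $M=\lfloor m\rfloor$. Let the $\xi_i$ be independent, so that $\Gamma=0$, and let $\Omega$ be the union of all active atoms. Since $uM\ge\sqrt m/2$, we have $\mathrm P(\mathcal G)\to1$.

*c2) $d\ge2$.* Take $u=u_0$ and

$$
A=\Big\lfloor\frac{\log\log m}{2\log(2/u)}\Big\rfloor,\qquad L=\lceil(2/u)^A\rceil,\qquad W=\lfloor Am/A^L\rfloor .
$$

Then $L\le\sqrt{\log m}+1$, so $A^L=m^{o(1)}$ and $W\to\infty$. Index the $M=WA^L$ atoms by $i\in\{0,\dots,W-1\}$ and $\omega\in\{0,\dots,A-1\}^L$. Atom $(i,\omega)$ is the cube of side $1/2$ centered at

$$
\Big(iA^L+\sum_t\omega_tA^{L-t},\ \sum_t\omega_tA^{t-1},\ 0,\dots,0\Big).
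$$

An interval in the first coordinate fixes $i,\omega_1,\dots,\omega_{t-1}$. An interval in the second fixes $\omega_{t+1},\dots,\omega_L$. Hence each *$t$-line*, a set of $A$ atoms that differ only in $\omega_t$, is cut out by a gate.

Let the $\xi_i$ be independent, so that $\Gamma=0$. For $t=1,\dots,L$ in turn, add to $\Omega$ every $t$-line whose atoms are all active and not yet used. Let $p_t$ be the probability that a given atom is active and unused after step $t$.

After step $t-1$, the state of an atom depends only on $\xi$ at the atoms that share its indices $i,\omega_t,\dots,\omega_L$. The states along a $t$-line are therefore independent. Hence
$$p_0=u,\qquad p_t=p_{t-1}-p_{t-1}^A.$$
If $p_L>u/2$, then $u\ge L(u/2)^A\ge1$, which is false. So $\mathrm EF(\Omega)=u-p_L\in[u/2,u]$. Finally, $F(\Omega)$ is an average of $W$ independent variables in $[0,1]$, so $\mathrm P(\mathcal G)\to1$.

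*c3) $d\ge4$.* Take $u=u_0$, and fix $b$ with $16\log(b+1)/(ub)\le\alpha/4$. Use the brick design with $p=2$ and

$$
L=\Big\lfloor\frac{\log m}{2\log b}\Big\rfloor,\qquad A=L+1,\qquad W=\lfloor m/b^L\rfloor .
$$

Level $t$ consists of the bricks of shape $b^{-t}\times b^{-(L-t)}$. For $0\le t<L$, call a $b$-adic rectangle of shape $b^{-t}\times b^{-(L-t-1)}$ a *switch*. It is tiled by $b$ bricks of level $t$, its inputs, and also by $b$ bricks of level $t+1$, its outputs. In each switch, independently, match the inputs to the outputs by a uniformly random bijection.

This partitions the bricks into paths from level $0$ to level $L$. Along a path, the first sides are nested and shrink, while the second sides are nested and grow. So all bricks on the path contain a common $b$-adic square of side $b^{-L}$. Their atoms are exactly those of $G_x$, where $x$ is the center of that square.

Make each path active independently with probability $u$, and let $\Omega$ be the union of the active atoms. Then $F(\Omega)$ is an average of $Wb^L$ independent Bernoulli$(u)$ variables, so $\mathrm P(\mathcal G)\to1$.

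It remains to bound $\Gamma$. Within each level, the $\xi_i$ are independent Bernoulli$(u)$. Given $\xi$ on levels $0,\dots,t$, the next switches act independently. A switch with $j$ active inputs activates a uniformly random $j$-subset of its outputs. The divergence of this law from $\mathrm{Bernoulli}(u)^{\otimes b}$ is $-\log\mathrm P\{\mathrm{Bin}(b,u)=j\}$. Its mean over $j$ is the entropy of $\mathrm{Bin}(b,u)$, which is at most $\log(b+1)$. There are at most $M/b$ switches, so the chain rule gives $\Gamma\le M\log(b+1)/b$. By the choice of $b$, $16\Gamma/(uM)\le\alpha/4$. ∎
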